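# Sharp Worst-Case Error Bounds for Equal-Weight Kernel Approximation via Fat-Shattering Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uniform approximation of functions $f=\int K(\cdot,t)\lambda(t)\,dt$ by $n$ kernel units, with free centers and coefficients $\pm\|\lambda\|_1/n$, is investigated for bounded positive-semidefinite kernels. Gnecco and Sanguineti bounded the error by a multiple of $\sqrt{h/n}$, where $h$ is a VC dimension, and suggested that the fat-shattering dimension might give more. Here the worst-case error over kernels and densities is determined up to constant factors. When the $\varepsilon$-fat-shattering dimension is at most $h\varepsilon^{-q}$, with $0<q<2$ fixed and $h\ge12$, its order is $\min\{n^{-1/2},\sqrt h\,n^{-1+q/4}\}$. Two further sharp results hold when dimensions are counted only on the set where $\lambda\neq0$. First, a single integral gives the order for every fat-shattering bound that is at least 3 and satisfies two growth conditions. Second, for VC dimension $h$ above an absolute constant, the order is $\min\{n^{-1/2},\sqrt h\,n^{-3/4}\}$.

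**Keywords:** approximation error, lower bounds, fat-shattering dimension, VC dimension, positive-semidefinite kernels, discrepancy.

## 1 Introduction

A function with a kernel integral representation can be read as an expected risk, and a finite sum of kernel units as an empirical risk. Girosi [2] used this observation to derive approximation bounds from Statistical Learning Theory. Gnecco and Sanguineti [1] removed a logarithm from his estimate and obtained the rate $\sqrt{h/n}$ for kernels of VC dimension $h$. Their proof passes through a bound of order $h/\varepsilon$ on the $\varepsilon$-fat-shattering dimension. They remarked that a direct use of that dimension might improve the result.

The purpose of this work is to find how large the improvement can be. We keep the kernels of [1], which are bounded and positive semidefinite, and the same approximating sums. The following worst-case orders are proved for normalized kernels and densities. For the lower bounds, $h$ must exceed an absolute constant.

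| Hypothesis | Dimension counted on | Worst-case error |
|---|---|---|
| $\mathrm{fat}_\varepsilon\le h\varepsilon^{-q}$, fixed $0<q<2$ | the whole domain, or $\{\lambda\ne0\}$ | $\min\{n^{-1/2},\sqrt h\,n^{-1+q/4}\}$ |
| $VC\le h$ | $\{\lambda\ne0\}$ | $\min\{n^{-1/2},\sqrt h\,n^{-3/4}\}$ |
| $\mathrm{fat}_\varepsilon\le h\le n$ for all $\varepsilon$ | $\{\lambda\ne0\}$ | $\sqrt{h\ln(en/h)}\,/n$ |

More generally, suppose that $\mathrm{fat}_\varepsilon\le\varphi(\varepsilon)$ on $\{\lambda\neq0\}$, where $\varphi\ge3$ satisfies the growth conditions of Section 2 and Theorem 4.7. Then the worst-case order is
$$\frac1n\left(\int_{1/\sqrt n}^1\min\{\varphi(\varepsilon),\varepsilon^{-2}\}\,\frac{d\varepsilon}{\varepsilon}\right)^{1/2}.$$
The lower bounds allow centers anywhere in the domain, repetitions, and both signs. The kernels attaining them depend on $n$.

Section 2 fixes the notation and Section 3 reviews earlier estimates. Section 4 contains the upper bound and the examples. Section 5 treats radial basis functions, and Section 6 discusses the hypotheses. Auxiliary results are in the Appendix.

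## 2 Notations and definitions

Let $X\subseteq\mathbb R^d$ be a Borel set of positive measure, and let $n\ge2$. A *kernel* is a symmetric positive-semidefinite Borel function $K$ on $X\times X$. We write $K_x(t)=K(x,t)=\langle\phi(x),\phi(t)\rangle$, where $\phi$ takes values in a Hilbert space.

A *pair* $(K,\lambda)$ consists of a kernel with $|K|\le1$ and a function with $\|\lambda\|_1=1$. Its approximation error is
$$E_n(K,\lambda)\triangleq\inf_{t_i\in X,\ c_i=\pm1}\ \sup_{x\in X}\left|\int_XK_x(t)\lambda(t)\,dt-\frac1n\sum_{i=1}^nc_iK_x(t_i)\right|.$$
For $|K|\le\tau$ and general $\lambda$, apply the results to $K/\tau$ and $\lambda/\|\lambda\|_1$. In our examples the supremum equals the essential supremum.

We put $T=\{\lambda\neq0\}$, $F_X=\{K_x:x\in X\}$, and $F_T=\{K_x|_T:x\in X\}$.

Given points $t_1,\dots,t_k$, thresholds $\alpha_i$, and $\varepsilon>0$, a function $g$ *realizes the pattern* $\sigma\in\{\pm1\}^k$ if $\sigma_i(g(t_i)-\alpha_i)\ge\varepsilon$ for all $i$. A family $F$ *$\varepsilon$-shatters* the points if, for some thresholds, it realizes all patterns. The largest such $k$ is $\mathrm{fat}_\varepsilon(F)$. As in [1], $VC(F)$ is the VC dimension of the level sets $\{g\ge\alpha\}$, with $g\in F$ and $\alpha\in\mathbb R$. Vectors are regarded as functions of their coordinates.

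We use two standard inequalities, valid for $0<\varepsilon\le1$:
$$\mathrm{fat}_\varepsilon(F_T)\le 2\,VC(F_T)/\varepsilon,\qquad \mathrm{fat}_\varepsilon(F_X)\le\varepsilon^{-2}.\tag{1}$$
For the first (see [3]), cover the threshold range $[-1+\varepsilon,1-\varepsilon]$ by at most $2/\varepsilon$ intervals of length $\varepsilon$. Points with thresholds in one interval are shattered by the level sets at its midpoint. For the second, averaging over patterns gives $k\varepsilon\le\mathbb E\|\sum_i\sigma_i\phi(t_i)\|\le\sqrt k$.

A *profile of exponent* $p\in[1,2)$ is a nonincreasing function $\varphi:(0,1]\to[3,\infty)$ such that $\varepsilon^p\varphi(\varepsilon)$ is nondecreasing. We set
$$\bar\varphi(\varepsilon)\triangleq\min\{\varphi(\varepsilon),\varepsilon^{-2}\},\qquad I(\varepsilon)\triangleq\int_\varepsilon^1\bar\varphi(s)\frac{ds}s,\qquad\Psi_n\triangleq I(n^{-1/2}).$$
Since $\varepsilon^2\bar\varphi(\varepsilon)$ is nondecreasing and at most 1,
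$$\tfrac14\le\tfrac14\bar\varphi(n^{-1/2})\le\Psi_n\le n/2.\tag{2}$$

Finally, $\|\cdot\|_{\psi_2}$ is the subgaussian norm and $e_1,e_2,\dots$ are coordinate vectors. The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript $p$ or $q$ indicates dependence on that parameter.

## 3 Available approximation bounds

**Theorem 3.1 (Gnecco & Sanguineti [1, Theorem 4.5]).** *If $VC(F_X)\le h$, then $E_n(K,\lambda)\le C\sqrt{h/n}$.*

The proof samples from the density $|\lambda|$, so it needs only $VC(F_T)\le h$. It makes no use of positive semidefiniteness.

Discrepancy theory improves on independent sampling. For fixed $h\ge2$ and $\lambda\geq0$, Matoušek's theorem [4], applied to level sets as in [5], gives $O(n^{-1/2-1/(2h)})$. Mendelson [6] bounded the discrepancy of real-valued families from above by chaining, and their hereditary discrepancy from below by shattering. However, under $\mathrm{fat}_\varepsilon\le h\varepsilon^{-q}$, a set of $n$ points can be shattered only at scales up to $(h/n)^{1/q}$. For fixed $h$, this is polynomially smaller than the true error.

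The closest results concern kernel density estimates. For positive-definite Lipschitz kernels on $\mathbb R^d$ with a decay condition, Phillips and Tai [7] obtained the rate $\sqrt{d\ln n}/n$. For standard radial kernels they proved a lower bound of order $\min\{\sqrt d/n,n^{-1/2}\}$, with centers chosen among the data. Bozzai and Rothvoss [8] reduced the logarithm for several kernels by combining the Gram–Schmidt walk [9] with chaining in the kernel metric. These upper bounds rely on Euclidean regularity, which is not assumed here. We know of no earlier matching bounds under the hypotheses of Section 1.

## 4 Sharp estimates

### 4.1 The upper bound

We repeatedly halve a large sample, as in [7, 8, 10]. Following Harshaw et al. [11], we append a coordinate vector to each vector to be balanced. The resulting process is subgaussian in two metrics at once, so chaining can start at the scale $n^{-1/2}$.

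**Theorem 4.1.** *Let $\varphi$ be a profile of exponent $p$. If $\mathrm{fat}_\varepsilon(F_T)\le\varphi(\varepsilon)$ for $0<\varepsilon\le1$, then $E_n(K,\lambda)\le C_p\sqrt{\Psi_n}/n$.*

**Proof.** Draw $t_1,\dots,t_M$ independently from $|\lambda|$. Put $c_i=\operatorname{sign}\lambda(t_i)$ and $\rho=\lambda\,dt-M^{-1}\sum_ic_i\delta_{t_i}$. The kernel defines a positive-semidefinite form on finite signed measures, so
$$\sup_x\Big|\int K_x\,d\rho\Big|^2\le\iint K\,d\rho\,d\rho .$$
The right-hand side has expectation at most $1/M$. Thus some $M$ signed points of $T$ give error at most $M^{-1/2}$.

If $\varphi(n^{-1/2})\ge n$, take $M=n$ and use (2). Otherwise, (2) gives $\varphi(s)\le4\Psi_n(s\sqrt n)^{-p}$ for $s\le n^{-1/2}$. Therefore
$$I(an^{-1/2})\le5a^{-p}\Psi_n\qquad(0<a\le1).\tag{3}$$

Consider $m=2^ln$ signed points of $T$, with $l\ge1$ and empirical measure $\mu$. Put $u_i=c_{2i-1}\phi(t_{2i-1})-c_{2i}\phi(t_{2i})$. Apply Theorem 7.1 to the vectors $(u_i,e_i)/\sqrt5$, and let $Y_x=\sum_i\chi_i\langle u_i,\phi(x)\rangle$. Testing against the first component and the second component gives, respectively,
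$$\|Y_x\|_{\psi_2}\le C,\qquad\|Y_x-Y_{x'}\|_{\psi_2}\le C\sqrt m\,\|K_x-K_{x'}\|_{\mathcal L_2(\mu)}.$$

By (1), (3), and Lemma 7.3, for each $j\geq0$ the family $F_T$ has an $\mathcal L_2(\mu)$-net of radius $2^{-j}m^{-1/2}$ and logarithmic size at most $C2^{p(j+l/2)}\Psi_n$. Use the first subgaussian estimate on the coarsest net and the second on links between consecutive nets. The subgaussian maximal inequality yields
$$\mathbb E\sup_x|Y_x|\le C\sum_{j\ge0}2^{-j}\,2^{p(j+l/2)/2}\sqrt{\Psi_n}\le C_p2^{l/2}\sqrt{\Psi_n}.$$

Fix signs satisfying this bound. Keep the point $2i-1$ if $\chi_i=1$, and the point $2i$ otherwise. The signed average changes by $Y_x/m$, whose modulus is at most $C_p2^{-l/2}\sqrt{\Psi_n}/n$. Start from $M=2^Jn\ge n^2$ points and sum these changes over $l=J,\dots,1$. $\square$

Evaluating $\Psi_n$ and using (1) gives the following bounds.

**Corollary 4.2.** *i) If $h\geq3$, $0<q<2$, and $\mathrm{fat}_\varepsilon(F_T)\le h\varepsilon^{-q}$ for $0<\varepsilon\le1$, then $E_n\le C_q\min\{n^{-1/2},\sqrt h\,n^{-1+q/4}\}$.*

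*ii) If $VC(F_T)\le h$, then $E_n\le C\min\{n^{-1/2},\sqrt h\,n^{-3/4}\}$.*

### 4.2 Tools for the lower bounds

A discrepancy bound does not by itself exclude good centers outside $T$. The next construction adds a region on which every such center causes an error.

Let $b_1,\dots,b_m$ and a finite set $\mathcal A$ lie in the unit ball of a Euclidean space. Let $\theta\in[0,\infty)^m$ satisfy $\sum_i\theta_i=n$. Put
$$\|y\|_{\mathcal A}=\max_{a\in\mathcal A}\Big|\sum_iy_i\langle a,b_i\rangle\Big|,\qquad\mathcal Z=\{z\in\mathbb Z^m:\|z\|_1\le n\}.$$
Partition $X$ into Borel *cells* of positive measure, denoted $T_1,\dots,T_m$, $X_a$ for $a\in\mathcal A$, and $X_*$. With a new orthogonal unit vector $e_0$, define
$$\sqrt5\,\phi=2e_0+b_i\ \text{ on }T_i,\qquad\sqrt5\,\phi=a\ \text{ on }X_a,\qquad\sqrt5\,\phi=e_0\ \text{ on }X_*.$$
Let $\lambda\ge0$ have integral $\theta_i/n$ on $T_i$ and vanish on the other cells. This defines a pair.

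**Lemma 4.3.** *If $\|\theta-z\|_{\mathcal A}\ge D$ for all $z\in\mathcal Z$, then this pair has $E_n\ge D/(10n)$.*

**Proof.** Take an approximant with error $E$. Let $z_i$ be the sum of the signs of its centers in $T_i$, and let $s$ be the number of centers outside $\bigcup_iT_i$. Evaluation on $X_*$ gives
$$5nE\ge2n-2(n-s)-s=s.$$
Evaluation on the cells $X_a$ gives $5nE\ge\|\theta-z\|_{\mathcal A}-s$. Add the two inequalities. $\square$

Say that a finite set $V\subset\mathbb R^m$, $m\le2n$, has *gap* $D$ if every $y\in(\mathbb Z+\frac12)^m$ with $\|y\|_1\le2n$ satisfies $\max_{v\in V}\langle v,y\rangle\ge D$. For $V$ in the unit ball, its *associated pair* is obtained by padding the vectors with zeros to length $2n$ and taking $\mathcal A=V$, $b_i=e_i$, and $\theta_i=\frac12$.

**Lemma 4.4.** *If $V$ lies in the unit ball and has gap $D$, its associated pair satisfies $E_n\ge D/(10n)$ and $\mathrm{fat}_\varepsilon(F_T)\le\mathrm{fat}_\varepsilon(V)+2$.*

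**Proof.** The first claim follows from Lemma 4.3. As functions of $i$, the members of $F_T$ are $v_i/5$, $(4+\delta_{ij})/5$, and $2/5$. On $k\ge3$ shattered points, the last two types realize at most $k+2$ patterns. Hence $V/5$ realizes at least $2^k-k-2>\sum_{j\le k-3}\binom kj$ patterns. By Theorem 7.2 it $\varepsilon$-shatters $k-2$ points, and so does $V$. $\square$

The next two lemmas adapt standard discrepancy examples, namely binary trees (see [12]) and random matrices (see [13]).

**Lemma 4.5.** *There is a set $V$ of unit vectors with gap $\frac12\sqrt{\lfloor\log_22n\rfloor}$ and $\mathrm{fat}_\varepsilon(V)\le1$ for all $\varepsilon>0$.*

**Proof.** Index the coordinates by the internal nodes of a complete binary tree of depth $L=\lfloor\log_22n\rfloor$. Each root-to-leaf path defines a vector, equal to $L^{-1/2}$ where the path turns left, $-L^{-1/2}$ where it turns right, and 0 elsewhere. The path that follows the signs of $y$ gives the gap.

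At a shattered coordinate, one side of the threshold excludes the value 0. A vector realizing a pattern is on that side exactly when its path visits a specified child of the node. Two such sets of paths are nested or disjoint, so two coordinates cannot show all four patterns. $\square$

**Lemma 4.6.** *Let $r,L,P$ be positive integers with $\log_22n\le r\le L$ and $LP\le2n$. Form a random $L\times P$ array by placing $\pm L^{-1/2}$ in one position of each row and zeros elsewhere, with all positions and signs independent and uniform. Let $V$ consist of $N=2^{7r}$ independent copies. With probability at least $1/2$, the set $V$ has gap $\sqrt r/4$ and, if $P\ge2$,*
$$\mathrm{fat}_\varepsilon(V)\le36r/\log_2P\quad\text{for all }\varepsilon>0.$$

**Proof.** Fix $y$ as in the definition of gap. Divide the rows into $r$ groups, each of size at least $L/(2r)$. Given the positions, the contribution $S$ of one group to $\langle v,y\rangle$ is a Rademacher sum with $\mathbb ES^2\ge1/(8r)$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. By symmetry and the Paley–Zygmund inequality, $S\ge1/(4\sqrt r)$ with probability at least $1/24$.

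Thus $\langle v,y\rangle\ge\sqrt r/4$ with probability at least $2^{-5r}$. There are at most $2^{6n}$ vectors $y$, so the gap fails with probability at most $2^{6n}e^{-4^r}\le2^{6n}e^{-4n^2}<1/4$.

For $2\le P<16$, the dimension bound follows from $\mathrm{fat}_\varepsilon(V)\le7r$. Let $P\ge16$ and $k=\lceil36r/\log_2P\rceil$. One side of each threshold excludes 0. So if $k$ coordinates are shattered, at least $2^{k-1}\ge k$ distinct vectors have $k/2$ or more nonzero entries among them. For a given copy and given coordinates, this has probability at most $2^kP^{-k/2}\le P^{-k/4}$. The union bound gives failure probability at most $(2nNP^{-k/4})^k\le2^{-rk}\le1/4$. $\square$

### 4.3 Lower bounds via fat-shattering dimension

**Theorem 4.7.** *Let $\varphi$ be a profile with $\varphi(\varepsilon^2)\le2^{\varphi(\varepsilon)}$ on $(0,1]$. For every $n\ge2$ there is a pair with $\mathrm{fat}_\varepsilon(F_T)\le\varphi(\varepsilon)$ on $(0,1]$ and $E_n\ge c\sqrt{\Psi_n}/n$.*

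**Proof.** By Lemma 4.4, it suffices to find unit vectors with gap $c\sqrt{\Psi_n}$ and $\mathrm{fat}_\varepsilon\le\varphi(\varepsilon)/3$. Lemma 4.5 covers $n<256$, so assume $U\triangleq\frac12\log_2n\ge4$.

Put $\psi(u)=\bar\varphi(2^u/\sqrt n)$ on $[0,U]$, and $\psi(u)=0$ for $u>U$. Let $u$ range over $\{2,4,8,\dots\}\cap[2,U]$, and set
$$k_u=\tfrac13\big(\psi(u)-\psi(2u)\big),\qquad r_u=\lfloor uk_u/72\rfloor.$$
Then $\sum_{u'\ge u}k_{u'}=\psi(u)/3$ and $\psi(0)\le16\psi(2)$. Consequently
$$\Psi_n\le2\psi(0)+\sum_uu\psi(u)\le C\sum_uuk_u.$$

Call $u$ *heavy* if $r_u\ge\log_22n$, and *light* otherwise. Let $R$ be the sum of $r_u$ over heavy $u$. Each light index has $uk_u\le CU$. The indices $u\le U/\psi(0)$ contribute at most $2U$ in total, and there are at most $1+\log_2\psi(0)$ other indices. By the hypothesis,
$$\log_2\psi(0)\le\min\{\varphi(n^{-1/4}),\log_2n\}\le\psi(U/2).$$
So the light indices contribute at most $CU\psi(U/2)$.

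The two largest indices exceed $U/4$, and their values $k_u$ sum to at least $\psi(U/2)/3$. One of them therefore has $uk_u\ge U\psi(U/2)/24$. Whether it is light or heavy, we obtain
$$\Psi_n\le C(U+R).$$
If $R\le U$, Lemma 4.5 completes the proof.

Otherwise, for each heavy $u$, take $V_u$ from Lemma 4.6 with $r=r_u$, $L=\lceil n2^{-u}\rceil$, and $P=2^{u/2}$. This is allowed because $r_u\le un4^{-u}\le L$, and the total number of coordinates is at most $\sum_u2n2^{-u/2}\le2n$. The Cartesian product
$$V=\prod_{u\text{ heavy}}\sqrt{r_u/R}\;V_u$$
consists of unit vectors and has gap $\sum_ur_u/(4\sqrt R)=\sqrt R/4$.

Entries in block $u$ have modulus at most $2^u/\sqrt n$. An $\varepsilon$-shattered set thus misses that block if $\varepsilon>2^u/\sqrt n$, and otherwise has at most $72r_u/u\le k_u$ coordinates in it. Summing over blocks gives $\mathrm{fat}_\varepsilon(V)\le\varphi(\varepsilon)/3$. $\square$

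For power laws, the dimension can be controlled on all of $X$.

**Theorem 4.8.** *Let $0<q<2$, $h\ge12$, and $n\ge2$. There is a pair with $\mathrm{fat}_\varepsilon(F_X)\le h\varepsilon^{-q}$ on $(0,1]$ and*
$$E_n\ge c_q\min\{n^{-1/2},\sqrt h\,n^{-1+q/4}\}.$$

**Proof.** Let $r=\lfloor\min\{hn^{q/2},n\}/12\rfloor$. If $r<\log_22n$, then $n$ is bounded in terms of $q$. In that case use $V=\{\pm e_1\}$, which has gap $1/2$ and gives $\mathrm{fat}_\varepsilon(F_X)\le6$.

Otherwise take $V$ from Lemma 4.6 with $L=2n$ and $P=1$. Its gap gives the required error. We also impose the following property. Let $k\ge8$ be any power of two, and let $H$ be the Sylvester–Hadamard matrix of order $k$ with arbitrary sign changes of its columns. Then any $3k$ distinct members $v_j,w_i^+,w_i^-$ of $V$ satisfy
$$\sum_{i,j=1}^kH_{ij}\langle w_i^+-w_i^-,v_j\rangle\le10k\sqrt{kr/n}.\tag{4}$$
For fixed $H$ and fixed indices of the copies, condition on the $v_j$. The left-hand side is then a Rademacher sum of variance $k^2/n$, so (4) fails with probability at most $e^{-50kr}$. There are at most $2^kN^{3k}\le2^{22kr}$ choices. The total failure probability over all $k$ is below $1/4$, so a suitable $V$ exists.

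The associated pair has at most $2^{8r}$ cells. Hence $\mathrm{fat}_\varepsilon(F_X)\le8r\le h\varepsilon^{-q}$ for $\varepsilon\le n^{-1/2}$.

Let $\varepsilon>n^{-1/2}$, so that $\mathrm{fat}_\varepsilon(V)=0$. By the proof of Lemma 4.4, a shattered set has at most two points in $\bigcup_iT_i$. It has at most one in $X_*$. Suppose it meets $X_{v_1},\dots,X_{v_k}$, where $k\ge8$ is a power of two.

On these cells, the functions $K_x$ with $x\in X_*\cup\bigcup_iT_i$ have modulus below $\varepsilon$, so they realize at most one pattern. Those with $x\in\bigcup_jX_{v_j}$ realize at most $k$ more. Since $2k(k+1)<2^k$, random sign changes of the columns give an $H$ such that no row of $H$ or $-H$ is among these patterns.

These $2k$ rows are therefore realized by further distinct members $w_i^\pm$ of $V$. The left-hand side of (4) is then at least $10\varepsilon k^2$, which forces $k\le r/(n\varepsilon^2)$. Thus
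$$\mathrm{fat}_\varepsilon(F_X)\le10+\frac{2r}{n\varepsilon^2}\le10+\frac h6\varepsilon^{-q}\le h\varepsilon^{-q}.\qquad\square$$

### 4.4 Lower bound via VC dimension

A bound on the VC dimension is stronger than the profile it implies through (1), so a further example is needed. We add small oscillations to linear functions without changing their level sets.

**Theorem 4.9.** *There is an absolute constant $h_0$ such that, for all $h\ge h_0$ and $n\ge2$, some pair satisfies $VC(F_T)\le h$ and*
$$E_n\ge c\min\{n^{-1/2},\sqrt h\,n^{-3/4}\}.$$

**Proof.** It suffices to construct, for each integer $1\le k\le\sqrt n$, a pair with $VC(F_T)\le Ck$ and $E_n\ge c\sqrt k\,n^{-3/4}$. Let $B$ be the least even integer above $A\sqrt n$, where $A$ is a large absolute constant. Put $m=B^2$, and split $\{1,\dots,m\}$ into groups $J_1,\dots,J_k$ of size at most $2m/k$.

*Step 1: the points.* There are $\mathbf p_1,\dots,\mathbf p_m$ in the ball of radius $B$ in $\mathbb R^{11}$ such that
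$$\|\alpha\mathbf p_i+(1-\alpha)\mathbf p_j-\alpha'\mathbf p_{i'}-(1-\alpha')\mathbf p_{j'}\|>1\tag{5}$$
whenever $\{i,j\}\ne\{i',j'\}$ and $\alpha,\alpha'\in[\frac13,\frac23]$, and such that
$$\sum_l\sum_{i,j\in J_l}\frac1{1+\|\mathbf p_i-\mathbf p_j\|}\le\frac{Cm^2}{kB}.\tag{6}$$

To see this, choose the points independently and uniformly. In (5), some point has a coefficient of modulus at least $1/3$, so the norm is at most 5 with probability at most $(15/B)^{11}$. Rounding $\alpha,\alpha'$ to a grid of mesh $1/B$ changes the norm by at most 4. Hence (5) fails with probability at most $m^4B^2(15/B)^{11}=15^{11}/B<1/2$. The sum in (6) has mean at most $m+Cm^2/(kB)$, and $kB\le m$. Markov's inequality gives (6) with probability at least $1/2$.

*Step 2: a moment estimate.* Fix a random vector $\mathbf w\in\mathbb R^{11}$ with $\mathbb E\|\mathbf w\|<\infty$ whose characteristic function $\kappa$ vanishes outside the unit ball. A suitable density is the normalized squared modulus of the Fourier transform of a smooth function supported in the ball of radius $1/2$. Fix also
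$$\eta(s)=\int\hat\eta(\omega)e^{\mathrm i\omega s}d\omega,\qquad0\neq\hat\eta\in C_c^\infty(1,2),\qquad\|\eta\|_1,\|\eta'\|_1\le1.$$
Let $y\in\{0,\pm1\}^m$ have at least $m/4$ nonzero entries. Define
$$S_l(\mathbf w,s)=\sum_{i\in J_l}y_i\,\eta(\langle\mathbf w,\mathbf p_i\rangle-s),\qquad M_\gamma=\sum_l\mathbb E\int|S_l|^\gamma ds.$$

By (5), distinct points are more than 1 apart, so $\kappa(\omega(\mathbf p_i-\mathbf p_j))=0$ for $i\neq j$ and $\omega\ge1$. Plancherel's theorem gives $M_2=\|\eta\|_2^2\|y\|_2^2\ge cm$.

In the expansion of $M_4$, the term indexed by $i,j,i',j'\in J_l$ has modulus at most
$$C\int\big|\kappa(\omega_1\mathbf p_i+\omega_2\mathbf p_j-\omega_3\mathbf p_{i'}-\omega_4\mathbf p_{j'})\big|\,d\omega_1d\omega_2d\omega_3 .$$
Here $\omega_4=\omega_1+\omega_2-\omega_3$, and all four frequencies lie in $[1,2]$. Dividing the argument by $\omega_1+\omega_2$ and using (5), we see that the term vanishes unless $\{i,j\}=\{i',j'\}$.

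In that case the argument is $(\omega_1-\omega_3)(\mathbf p_i-\mathbf p_j)$ or $(\omega_3-\omega_2)(\mathbf p_i-\mathbf p_j)$, so the term is at most $C/(1+\|\mathbf p_i-\mathbf p_j\|)$. By (6), $M_4\le Cm^2/(kB)$. Hölder's inequality now gives
$$M_1\ge M_2^{3/2}M_4^{-1/2}\ge cB\sqrt{kB}.$$
Since $\mathbb E(1+\|\mathbf w\|)$ is an absolute constant, some value $\mathbf w$ satisfies
$$\sum_l\int|S_l(\mathbf w,s)|\,ds\ge c(1+\|\mathbf w\|)B\sqrt{kB}.\tag{7}$$

*Step 3: the vectors.* For this $\mathbf w$, put
$$g_l(u)=\operatorname{Re}\int\overline{\operatorname{sign}S_l(\mathbf w,s)}\;\eta(u-s)\,ds,\qquad\xi_i=g_l(\langle\mathbf w,\mathbf p_i\rangle)\quad(i\in J_l),$$
where $\operatorname{sign}\zeta=\zeta/|\zeta|$ and $\operatorname{sign}0=0$. Then $|g_l|\le1$, $|g_l'|\le1$, and $\|\xi\|_2\le B$. Moreover, $\langle y,\xi\rangle$ equals the left-hand side of (7). The vectors
$$b_i=\frac{(\mathbf p_i/B,\ e_i)}{\sqrt2},\qquad a^\pm=\frac{(\mathbf w,\ \pm\xi/B)}{1+\|\mathbf w\|}$$
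lie in the unit ball, and for $i\in J_l$,
$$\langle a^\pm,b_i\rangle=\frac{\langle\mathbf w,\mathbf p_i\rangle\pm g_l(\langle\mathbf w,\mathbf p_i\rangle)}{\sqrt2\,B(1+\|\mathbf w\|)}.\tag{8}$$
Let $\mathcal A$ collect the vectors $a^\pm$ for all $y$ considered in Step 2. Subtracting the two versions of (8) gives $\|y\|_{\mathcal A}\ge c\sqrt{kB}$ for every such $y$.

*Step 4: the density.* A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. Greedy selection therefore gives at least $e^{m/8}/(m+1)$ sets $Q\subset\{1,\dots,m\}$ of size $m/2$, with pairwise symmetric differences of size at least $m/4$. For large $A$, their number exceeds $(2e(m+n)/n)^n\ge|\mathcal Z|$.

Two of the vectors $\theta_Q=(2n/m)\mathbf 1_Q$ thus share a nearest point of $\mathcal Z$ in the seminorm $\|\cdot\|_{\mathcal A}$. By Step 3, one of them is at distance at least $c(n/m)\sqrt{kB}$ from $\mathcal Z$. With this $\theta$, Lemma 4.3 gives $E_n\ge c\sqrt k\,n^{-3/4}$.

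*Step 5: the dimension.* The functions $u\pm g_l(u)$ are continuous, nondecreasing, and onto $\mathbb R$. By (8), for $x\in X_a$ the level sets of $K_x$, viewed as sets of indices $i$, have the form
$$\bigcup_l\{i\in J_l:\langle\mathbf w,\mathbf p_i\rangle\ge\alpha_l\}.$$
These are nonnegativity sets of a linear space of dimension at most $k+11$, so their VC dimension is at most $k+11$.

For $x\in X_*$, the function $K_x$ is constant on $T$. For $x\in T_j$, we have $5K_x=4+\langle\mathbf p_j,\mathbf p_i\rangle/(2B^2)+\delta_{ij}/2$ on $T_i$, so each level set has the above form with at most one index added. If $N\ge k+11$ points are shattered, Theorem 7.2 gives $2^N\le(N+1)(eN/(k+11))^{k+11}$. Hence $N\le Ck$. $\square$

Averaging over directions in Step 2 follows the Fourier method of geometric discrepancy [13]. The fourth moment is needed because the bounded perturbations $g_l$ require an $\mathcal L_1$ estimate.

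## 5 Application to radial basis functions

For the constant profile $\varphi=h$, with $3\le h\le n$, one has $\Psi_n=\frac h2\ln\frac nh+\frac{h-1}2$. Theorems 4.1 and 4.7 then give the last row of the table in Section 1. The upper bound applies to radial kernels without Lipschitz or decay assumptions.

**Corollary 5.1.** *Let $(K,\lambda)$ be a pair in which $K(x,t)$ is a nonincreasing function of $\|x-t\|$. For $n\ge d+2$, one has $E_n\le C\sqrt{d\ln(en/d)}/n$.*

**Proof.** Suppose $t_1,\dots,t_k$ are $\varepsilon$-shattered, and choose one $x$ for each pattern. By monotonicity, there are numbers $\rho_i$ such that the vectors $(\rho_i-\|x-t_i\|^2)_{i\le k}$ meet every open orthant of $\mathbb R^k$. They lie in a subspace of dimension at most $d+2$, so $k\le d+2$. Apply Theorem 4.1. $\square$

In particular, for the Bessel potential $\beta_r$ with $r>d$, and for $n\ge d+2$, the bound in [1, Corollary 5.1] improves to $C\beta_r(0)\|\lambda\|_1\sqrt{d\ln(en/d)}/n$. We do not claim that this is optimal for that particular kernel.

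## 6 Discussion

**The role of positive semidefiniteness.** Boundedness and the profile $h/\varepsilon$ alone permit at most a logarithmic improvement of Theorem 3.1. Let $1\le h\le n$, $r=\lceil\max\{h,\log_22n\}\rceil$, and $s=h/(8r)$. Take $V$ from Lemma 4.6 with $L=2n$ and $P=1$, together with the cells and density of its associated pair.

Replace the kernel by the symmetric function equal to $s\operatorname{sign}v_i$ between $X_v$ and $T_i$, and to 0 elsewhere. Its fat-shattering dimension is at most $8r\le h/\varepsilon$ for $\varepsilon\le s$, and is 0 for $\varepsilon>s$. Evaluation on the cells $X_v$ gives
$$E_n\ge\frac{s\sqrt{2nr}}{4n}\ge\frac{c\,h}{\sqrt{n(h+\ln n)}}.$$
This has order $\sqrt{h/n}$ throughout $h\le n\le e^h$.

**VC dimension and pseudo-dimension.** A constant profile amounts to a bound on the pseudo-dimension. With dimensions counted on $T$ and a fixed large $h$, the two notions lead to different exact rates: $\sqrt{\ln n}/n$ for pseudo-dimension and $n^{-3/4}$ for VC dimension. In the latter case, Theorem 4.9 shows that the passage to the profile $h/\varepsilon$, made in [1], loses only a constant factor.

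**Scope of the lower bounds.** Theorem 4.8 controls the dimension on all of $X$. Theorems 4.7 and 4.9 control it on $T$, which is all that Theorems 3.1 and 4.1 need. We do not claim that $n^{-3/4}$ is optimal under the stronger hypothesis $VC(F_X)\le h$. All lower bounds concern the coefficients $\pm\|\lambda\|_1/n$ used in [1, 2], and do not address arbitrary real coefficients.

## 7 Appendix

**Theorem 7.1 (Gram–Schmidt walk [9]).** *For vectors $w_1,\dots,w_N$ in the unit ball of a Hilbert space, there are random signs $\chi_i$ such that $\|\langle\sum_i\chi_iw_i,v\rangle\|_{\psi_2}\le C\|v\|$ for every vector $v$.*

**Theorem 7.2 (Sauer–Shelah–Pajor [14]).** *A family $\mathcal S$ of subsets of an $N$-point set shatters at least $|\mathcal S|$ subsets. In particular, if its VC dimension is at most $h$, then $|\mathcal S|\le\sum_{j\le h}\binom Nj$.*

The last lemma is a variant of the entropy estimates of Mendelson and Vershynin [15] and Rudelson and Vershynin [16]. We prove the form used above by adapting their method of splitting a family and counting shattered cells.

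**Lemma 7.3.** *Let $F$ be a $[-1,1]$-valued family on a finite probability space with measure $\mu$. Suppose $\mathrm{fat}_s(F)\le\psi(s)$ on $(0,1]$, with $\psi\ge1$ nonincreasing. For $0<\varepsilon\le1$, the family has an $\varepsilon$-net in $\mathcal L_2(\mu)$ of logarithmic size at most $C\int_{c\varepsilon}^1\psi(s)\,ds/s$.*

**Proof.** Replace $F$ by $(F+1)/2$. Fix an integer $L\ge0$, and put $k_\ell=\lfloor\psi(2^{-\ell})\rfloor$, $k=k_L$, and $\Phi=\sum_{\ell=0}^Lk_\ell$.

A *test* of level $\ell\le L$ is a pair $\omega=(t,[a,b])$, where $[a,b]\subseteq[0,1]$ is dyadic of length $2^{-\ell}$. Give it weight $\nu(\omega)=4^{L-\ell}\mu(t)$. For $G\subseteq F$, let
$$G_\omega^-=\{g\in G:g(t)\le a\},\qquad G_\omega^+=\{g\in G:g(t)\ge b\}.$$
Say that $G$ shatters a tuple of tests if every choice of sides has nonempty intersection. The empty tuple is shattered when $G\neq\emptyset$. In a shattered tuple the points are distinct, and at most $k_\ell$ tests have level at most $\ell$. Define
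$$Z(G)=\sum_{j=0}^k\frac{k^j}{j!}\,\nu^{\otimes j}\{j\text{-tuples shattered by }G\}.$$

*Upper bound on $Z$.* Let $N_\ell(S)$ count the assignments of level-$\ell$ intervals to the points of $S$ that $F$ shatters. Map each such assignment of level $\ell+1$ to its vector of endpoints in $2^{-\ell}\mathbb Z$. This map is at most $2^{|S|}$-to-one.

Every closed orthant based at an image vector meets $F|_S$, so tests shattered by the image are shattered by $F$. Encode image vectors by their answers to the level-$\ell$ tests. Theorem 7.2 then gives
$$N_{\ell+1}(S)\le2^{|S|}\sum_{S'\subseteq S}N_\ell(S').$$
Since $N_0\le1$, and $N_{\ell+1}(S)=0$ for $|S|>k_{\ell+1}$, induction gives $N_L\le4^\Phi$.

For fixed points and levels $\ell_1,\dots,\ell_j$, passing to leftmost subintervals of level $L$ shows that there are at most $4^\Phi$ shattered assignments. Shattering also requires $\sum_i(L-\ell_i)\le\Phi$. This leaves at most $\binom{\Phi+j}j\le4^\Phi$ choices of levels, each with weight factor at most $4^\Phi$. Hence $Z(F)\le(64e)^\Phi$.

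*A splitting inequality.* Let $G$ be $A2^{-L}$-separated in $\mathcal L_2(\mu)$, with $|G|\ge2$, and put $p_\pm=|G_\omega^\pm|/|G|$. We claim that, for a large absolute constant $A$,
$$\int\big[\sqrt{p_+}+\sqrt{p_-}-1\big]_+d\nu\ge1.\tag{9}$$

Fix $t$, and let $Y=2^Lg(t)$ with $g$ uniform in $G$. Let $M$ be a median of $Y$. By symmetry, assume $\mathbb E(Y-M)_+^2\ge\frac12\operatorname{Var}Y$. For $i\ge0$, put $q_i=\mathbb P(Y\ge M+64\cdot2^i)$, and call $i$ *good* if $0<q_i\le8q_{i+1}$. The other indices satisfy $4^{i+1}q_{i+1}\le\frac124^iq_i$. Therefore
$$c\operatorname{Var}Y-C\le\sum_i4^iq_i\le1+8\sum_{i\text{ good}}4^iq_{i+1}.$$

For good $i$, the segment $[M+64\cdot2^i,M+128\cdot2^i]\subseteq[0,2^L]$ contains 63 dyadic intervals of length $2^i$. The interior of one has probability at most $q_{i+1}/7$. The corresponding test has weight $4^i\mu(t)$ and satisfies $q_{i+1}\le p_+\le\frac12$ and $p_-\ge1-\frac87p_+$. Its integrand in (9) is at least $(\sqrt2-\frac87)p_+\ge q_{i+1}/4$. Separation gives $\int\operatorname{Var}Y\,d\mu\ge A^2/4$, so summing over $i$ and $t$ proves (9).

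*Lower bound on $Z$.* Every $A2^{-L}$-separated $G$ satisfies $Z(G)\ge\sqrt{|G|}$. Indeed, take a smallest counterexample, which has $|G|\ge2$. A tuple beginning with $\omega$ is shattered exactly when both $G_\omega^\pm$ shatter its remainder. Using $j\le k$, inclusion–exclusion, minimality, and (9), we get
$$Z(G)\ge\int\big[Z(G_\omega^+)+Z(G_\omega^-)-Z(G)\big]_+d\nu\ge\sqrt{|G|},$$
a contradiction.

Thus $|G|\le(64e)^{2\Phi}$. Choose the least $L$ with $A2^{-L}\le\varepsilon/2$, and take a maximal separated set. The bound $\Phi\le(\ln2)^{-1}\int_{2^{-L-1}}^1\psi(s)\,ds/s$ completes the proof. $\square$
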